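\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\nats}{\mathbb{N}}
\newcommand{\bigo}{\mathcal{O}}
\newcommand{\arena}{\mathcal{A}}
\newcommand{\aut}{\mathfrak{A}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\init}{\mathrm{init}}
\newcommand{\upd}{\mathrm{upd}}
\newcommand{\nxt}{\mathrm{Nxt}}

\title{Solving Weighted Limit Games by Greedy Deletion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Murano, Rubin, and Zimmermann proved that optimal finite-state strategies exist, and can be computed in polynomial time, in regular weighted limit games on finite arenas with nonnegative weights. We give a short, self-contained proof that replaces their nested fixed points by a greedy rule: repeatedly delete the target from which it is most expensive to reach a remaining target. The proof also improves their bounds on running time and memory.
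\end{abstract}

\section{Introduction}

In reactive synthesis, a controller is obtained as a strategy in a game against its environment. Many specifications ask the controller to complete some task again and again, and a good controller keeps the cost between two completions small. Weighted limit games, introduced by Murano, Rubin, and Zimmermann~\cite{MRZ}, model this situation. Two players move a token through a finite graph $(V,E)$ with colored vertices and nonnegative edge weights. A deterministic automaton with states $Q$ and accepting states $F$ reads the colors. The controller wants to minimize the largest weight that accumulates while she waits for the next accepting state.

The main theorem of~\cite{MRZ} says that she has a finite-state strategy that is optimal from all vertices at once, and that one can be computed in time $\bigo(|V|^3\,|E|\,|Q|^2\,|F|^2)$ with unit-cost arithmetic. The proof iterates an operator on rankings, each application of which solves a whole family of reachability games by a second fixed-point iteration. Both optimality and the number of iterations are then derived from an analysis of the times at which the ranks stabilize.

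We show that no iteration to a fixed point is needed. Call a vertex of the product of graph and automaton a \emph{target} if its state is accepting. Compute, for each target, the cost of reaching a target again. Delete the most expensive one from the set of targets, and repeat until none is left. Each of the reachability games solved on the way yields a positional strategy. The controller plays optimally by selecting one of these strategies at the start and following it forever. In detail, we obtain the following.

\begin{enumerate}
\item We prove the theorem of~\cite{MRZ} from scratch. The proof consists of one lemma on reachability and one short argument for each player.
\item The algorithm runs in time $\bigo(|V|^2\,|E|\,|Q|^2\,|F|)$ in the same cost model, without any data structures. This saves a factor of $|V|\,|F|$.
\item The strategy has $|V|\,|Q|$ memory states instead of $|V|\,|Q|\,|F|$, as was conjectured to be possible in~\cite{MRZ}. For a fixed initial vertex, a case left open there, $|Q|$ states suffice.
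\end{enumerate}

The ingredients are classical. The reachability lemma is Dijkstra's algorithm for two players~\cite{Dijkstra,Khachiyan}, and we prove it only so that nothing is hidden. Deleting a worst element is the rule by which Matula and Beck compute the degeneracy of a graph~\cite{MatulaBeck,Eppstein}. Our contribution is the observation that this rule solves a limit game from all initial vertices in one pass. Section~\ref{sec-related} discusses the closest earlier arguments.

\section{Definitions}

We use the model of~\cite{MRZ}. Costs lie in $\nats\cup\{\infty\}$, where $0\in\nats$, and we let $\min\emptyset=\infty$.

\paragraph*{Finite Automata}
A deterministic finite automaton (DFA) $\aut=(Q,C,q_I,\delta,F)$ has states $Q$, a finite alphabet $C$ of colors, an initial state $q_I$, a transition function $\delta\colon Q\times C\to Q$, and accepting states $F\subseteq Q$. Its language is denoted by $L(\aut)$.

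\paragraph*{Infinite Games}
An arena $\arena=(V,V_0,V_1,E,w,c)$ is a finite directed graph $(V,E)$ without dead ends, together with a partition $V=V_0\uplus V_1$, weights $w\colon E\to\nats$, and colors $c\colon V\to C$. Player~0 (the controller, she) moves at $V_0$ and Player~1 (he) moves at $V_1$. A play is an infinite path. For a finite path, $w(v_0\cdots v_j)$ is the sum of its edge weights and $c(v_0\cdots v_j)$ is its sequence of colors.

A strategy for a player assigns a successor of $v_j$ to each sequence $v_0\cdots v_j$ that ends in a vertex of that player. It is positional if the choice depends only on $v_j$. A play is consistent with a strategy if all moves of that player are the prescribed ones. If a play is consistent with a positional strategy, then so are all its suffixes.

\paragraph*{Finite-state Strategies}
A finite-state strategy for Player~0 is given by a finite set $M$ and maps $\init\colon V\to M$, $\upd\colon M\times V\to M$, and $\nxt\colon V_0\times M\to V$. Along $v_0v_1\cdots$, the memory takes the values $m_0=\init(v_0)$ and $m_{j+1}=\upd(m_j,v_{j+1})$. At $v_j\in V_0$, she moves to the successor $\nxt(v_j,m_j)$. The size of the strategy is $|M|$.

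\section{Weighted Limit Games}

A regular weighted limit game is given by an arena $\arena$ and a DFA $\aut$ over its colors. The value of a play is
\[
\val(v_0v_1\cdots)=\sup_{j\in\nats}\ \min\{\,w(v_j\cdots v_{j'}) \mid j'>j \text{ and } c(v_0\cdots v_{j'})\in L(\aut)\,\}.
\]
For a strategy $\sigma$ of Player~0, let $\val(\sigma,v)$ be the supremum of the values of the plays from $v$ that are consistent with $\sigma$. We call $\sigma$ \emph{optimal from $v$} if $\val(\sigma,v)\le\val(\sigma',v)$ for all her strategies $\sigma'$, and \emph{optimal} if it is optimal from every vertex. If $F=\emptyset$, then all plays have value $\infty$ and every strategy is optimal. So we assume $F\neq\emptyset$.

The following is Theorem~1 of~\cite{MRZ}, with an added bound on the size and a smaller running time.

\begin{theorem}\label{thm-main}
Consider a regular weighted limit game whose arena has the finite graph $(V,E)$ and nonnegative weights, and whose DFA has states $Q$ and accepting states $F$.
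\begin{enumerate}
\item Player~0 has an optimal finite-state strategy of size $|V|\,|Q|$.
\item Such a strategy can be computed in time $\bigo(|V|^2\,|E|\,|Q|^2\,|F|)$ in the unit-cost model.
\end{enumerate}
\end{theorem}

We work in the usual product arena. Its vertex set is $U=V\times Q$, and $(v,q)$ belongs to the owner of $v$. For each $(v,v')\in E$ and $q\in Q$, there is an edge of weight $w(v,v')$ from $(v,q)$ to $(v',\delta(q,c(v')))$. The set of targets is $T=V\times F$. So the product has $n=|V|\,|Q|$ vertices, $m=|E|\,|Q|\ge n$ edges, and $k=|V|\,|F|$ targets.

For a play $\pi=u_0u_1\cdots$ in the product, let $\pi_j=u_ju_{j+1}\cdots$ be its suffix from position $j$. For $S\subseteq U$, define
\[
\cost_S(\pi)=\min\{\,w(u_0\cdots u_j)\mid j\ge 1 \text{ and } u_j\in S\,\}
\qquad\text{and}\qquad
\val(\pi)=\sup_{j\in\nats}\ \cost_T(\pi_j).
\]
Note that $\cost_S$ asks for at least one move, even if the play starts in $S$.

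Write $\hat v=(v,\delta(q_I,c(v)))$. Projection to the first component is a bijection from the plays starting in $\hat v$ to the plays of $\arena$ starting in $v$. It preserves owners and weights, and a prefix ends in $T$ exactly if the color sequence of its projection is in $L(\aut)$. Hence it preserves values, and playing from $v$ in $\arena$ is the same as playing from $\hat v$ in the product.

\subsection{Solving Weighted Reachability Games}\label{sec-reach}

Fix $S\subseteq U$. We run Dijkstra's algorithm backwards from $S$. Initially, every vertex $u$ is unsettled and has $d(u)=\infty$. This includes the vertices of $S$. At any time, the \emph{price} of an edge $(u,x)$ is
\[
w(u,x)\quad\text{if } x\in S,
\qquad\qquad
w(u,x)+d(x)\quad\text{if } x\notin S.
\]
The price of a vertex is the minimum of the prices of its outgoing edges if it belongs to Player~0, and their maximum if it belongs to Player~1. Perform the following round $n$ times.
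\begin{quote}
Choose an unsettled vertex $u$ of least price, and select an outgoing edge that attains this price. Then set $d(u)$ to this price and declare $u$ settled.
\end{quote}
The selected edges form positional strategies $\sigma$ for Player~0 and $\tau$ for Player~1. If all prices are recomputed in each round, the procedure takes time $\bigo(nm)$. From now on, $d$ denotes the final values.

\begin{lemma}\label{lem-reach}
Let $\pi$ be a play starting in $u\in U$.
\begin{enumerate}
\item If $\pi$ is consistent with $\sigma$, then $\cost_S(\pi)\le d(u)$.
\item If $\pi$ is consistent with $\tau$, then $\cost_S(\pi)\ge d(u)$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. We use induction along the order in which the vertices are settled, and may assume $d(u)<\infty$. Let $(u,x)$ be the first edge of $\pi$. When $u$ was chosen, this edge had price at most $d(u)$: either it is the selected edge, or $u$ belongs to Player~1 and $d(u)$ was the maximal price. If $x\in S$, we are done. Otherwise, $x$ was settled before $u$, because the price was finite. Hence
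\[
\cost_S(\pi)=w(u,x)+\cost_S(\pi_1)\le w(u,x)+d(x)\le d(u).
\]

2. At the start of a round that assigns the value $a$, all unsettled vertices have price at least $a$. This is still true after the round, since every edge whose price changes gets a price of at least $a$. So the vertices are settled in nondecreasing order of $d$.

Let $(x,y)$ be any edge of $\pi$. When $x$ was chosen, this edge had price at least $d(x)$: either it is the selected edge, or $x$ belongs to Player~0 and $d(x)$ was the minimal price. It follows that
\[
d(x)\le w(x,y)\quad\text{if } y\in S,
\qquad\qquad
d(x)\le w(x,y)+d(y)\quad\text{if } y\notin S.
\]
Indeed, if $y\in S$ or $y$ was settled before $x$, then the right-hand side is that price, and otherwise $d(x)\le d(y)$. Chaining these inequalities along $\pi$, up to the first move into $S$, gives $d(u)\le\cost_S(\pi)$. If there is no such move, then $\cost_S(\pi)=\infty$.
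\end{proof}

\subsection{Solving Weighted Limit Games}\label{sec-limit}

Let $T_k=T$. For $i=k,k-1,\dots,1$, do the following.
\begin{quote}
Run the procedure of Subsection~\ref{sec-reach} with $S=T_i$, and call its results $d_i$, $\sigma_i$, and $\tau_i$. Choose $t_i\in T_i$ such that $d_i(t_i)$ is maximal, and let $T_{i-1}=T_i\setminus\{t_i\}$.
\end{quote}
Thus $T_i=\{t_1,\dots,t_i\}$. Only the set of targets shrinks, and the arena is never changed. We show that the optimal value from $u\in U$ is
\begin{equation}\label{eq-value}
r(u)=\min_{1\le i\le k}\ \max\{d_i(u),\,d_i(t_i)\}.
\end{equation}
Here, $d_i(u)$ pays for the first visit to $T_i$, and $d_i(t_i)$ pays for each further one.

\begin{example}
Let Player~0 own four vertices $u,x,y,z$, and let $T=\{y,z\}$. The edges $(u,x)$, $(x,y)$, and $(x,z)$ have weights $3$, $1$, and $4$. There are self-loops of weight $6$ at $y$ and of weight $2$ at $z$. The algorithm computes the following table.
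\[
\begin{array}{c|c|cccc|c}
i & T_i & d_i(u) & d_i(x) & d_i(y) & d_i(z) & t_i\\ \hline
2 & \{y,z\} & 4 & 1 & 6 & 2 & y\\
1 & \{z\} & 7 & 4 & \infty & 2 & z
\end{array}
\]
So $r(x)=4$ is attained by $i=1$, whereas $r(u)=6$ is attained by $i=2$. As in~\cite[Example~5]{MRZ}, the best move at $x$ depends on where the play began.
\end{example}

Player~0 secures the $i$-th term of~\eqref{eq-value} by following $\sigma_i$ forever.

\begin{lemma}\label{lem-upper}
Let $1\le i\le k$. Every play $\pi$ from $u$ that is consistent with $\sigma_i$ satisfies $\val(\pi)\le\max\{d_i(u),d_i(t_i)\}$.
\end{lemma}

\begin{proof}
Let $\pi=u_0u_1\cdots$ and fix a position $j$. Let $\ell\le j$ be the last position with $u_\ell\in T_i$, or $\ell=0$ if there is none. Then
\[
\cost_T(\pi_j)\le\cost_{T_i}(\pi_j)\le\cost_{T_i}(\pi_\ell)\le d_i(u_\ell)\le\max\{d_i(u),d_i(t_i)\}.
\]
The first inequality holds as $T_i\subseteq T$. The second holds as weights are nonnegative and $u_{\ell+1},\dots,u_j\notin T_i$. The third is Lemma~\ref{lem-reach}(1), and the last follows from the choice of $t_i$.
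\end{proof}

Player~1 follows one of the strategies $\tau_h$, which makes it expensive to reach $T_h$. If the play escapes to a target $t_i$ outside $T_h$, he switches to $\tau_i$. To cover the case $T_0=\emptyset$, let $d_0$ be constantly $\infty$ and let $\tau_0$ be any positional strategy. Lemma~\ref{lem-reach}(2) holds trivially for these.

\begin{lemma}\label{lem-lower}
For every $u\in U$, Player~1 has a strategy such that every play $\pi$ from $u$ that is consistent with it satisfies $\val(\pi)\ge r(u)$.
\end{lemma}

\begin{proof}
Let $h_0\in\{0,\dots,k\}$ be maximal with $d_{h_0}(u)\ge r(u)$. For $i>h_0$ we have $d_i(u)<r(u)$, so~\eqref{eq-value} gives
\begin{equation}\label{eq-deleted}
d_i(t_i)\ge r(u)\qquad\text{for all } i>h_0.
\end{equation}
Player~1 keeps an index $h$, initially $h_0$, and moves according to $\tau_h$. Whenever a move of either player enters a target $t_i$ with $i>h$, he sets $h$ to $i$.

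The index only increases, so along $\pi$ it reaches a final value $h$. Let $\pi'$ be the suffix of $\pi$ that starts where this value is first taken. Its first vertex $x$ is $u$ if $h=h_0$, and $t_h$ otherwise. In both cases $d_h(x)\ge r(u)$, by the choice of $h_0$ or by~\eqref{eq-deleted}. Moreover, $\pi'$ is consistent with $\tau_h$, and none of its moves enters $T\setminus T_h$. By Lemma~\ref{lem-reach}(2),
\[
\val(\pi)\ge\cost_T(\pi')=\cost_{T_h}(\pi')\ge d_h(x)\ge r(u).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
For $v\in V$, let $i(v)$ attain the minimum in~\eqref{eq-value} for $u=\hat v$. The strategy $\sigma^*$ remembers the initial vertex $v$, tracks the state of $\aut$, and follows $\sigma_{i(v)}$. Formally,
\[
M=V\times Q,\qquad \init(v)=\hat v,\qquad \upd((v,q),v')=(v,\delta(q,c(v'))),
\]
and $\nxt(v',(v,q))$ is the first component of $\sigma_{i(v)}(v',q)$. Lemma~\ref{lem-upper} gives $\val(\sigma^*,v)\le r(\hat v)$. Playing an arbitrary strategy $\sigma'$ of Player~0 against the strategy of Lemma~\ref{lem-lower} gives $\val(\sigma',v)\ge r(\hat v)$. So $\sigma^*$ is optimal.

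The $k$ runs of the reachability procedure take time $\bigo(knm)=\bigo(|V|^2\,|E|\,|Q|^2\,|F|)$. This dominates the time needed to build the product, to choose all $t_i$ and $i(v)$, and to write down the $\bigo(|V|^2\,|Q|)$ table entries of $\sigma^*$.
\end{proof}

Two further bounds can be read off the construction.

\begin{corollary}\label{cor-bounds}
In the setting of Theorem~\ref{thm-main}, let $v\in V$ and let $W$ be the largest edge weight. Player~0 has a strategy of size $|Q|$ that is optimal from $v$. If its value from $v$ is finite, then it is at most $|V|\,|Q|\,W$.
\end{corollary}

\begin{proof}
For fixed $v$, the first component of the memory of $\sigma^*$ is constant and can be dropped. In the reachability procedure, induction shows that a finite value assigned in round $j$ is at most $jW$. Since $r(\hat v)$ is a value of some $d_i$, it is either infinite or at most $nW$.
\end{proof}

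The size in Theorem~\ref{thm-main} is best possible up to a constant factor: in the family of games from~\cite[Example~5(1)]{MRZ}, every optimal strategy has size $\Omega(|V|\,|Q|)$.

\section{Related Work}\label{sec-related}

The closest work is the original proof~\cite{MRZ}. It is the only earlier proof we know of that establishes a running time independent of the weights. From it we take the product construction and the use of reachability games for a chain of target sets. The min-max shape of~\eqref{eq-value} also appears in its outer operator. There, however, the chain consists of the level sets of the current ranking and is rebuilt in every iteration, which takes $\bigo(k^2)$ reachability computations in total. The analysis comprises seven lemmas. It uses settling times for both fixed points, a completion step for returning to the targets, a strategy for Player~1 that distinguishes three types of vertices, and separate bounds on the convergence of both iterations. Here the chain is built once, by $k$ reachability computations. Both loops have a prescribed length, so there is no convergence to prove, and Player~0 never changes her reachability strategy during a play.

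For a \emph{given} bound on the cost, shrinking the set of targets is a known adaptation of the classical algorithm for B\"uchi games. Chatterjee and Fijalkow~\cite[Section~3.3]{CF} do this for unit weights. They obtain a positional strategy for the controller, and a strategy for the opponent that restarts only finitely often. Lemmas~\ref{lem-upper} and~\ref{lem-lower} follow this pattern. Faster algorithms for a given bound and unit weights appear in~\cite{CHKS}. For consumption Markov decision processes, a relative of consumption games~\cite{BCKN}, Blahoudek et al.~\cite[Section~4]{Blahoudek} repeatedly discard the reload states whose return cost exceeds a given capacity. They also enforce at least one move by treating the value of a target successor as zero, as our prices do. Such decision procedures can be combined with binary search on the bound, but the number of arithmetic operations then depends on the weights, which Theorem~\ref{thm-main} does not allow. Deleting a most expensive target removes the bound from the algorithm altogether.

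This deletion rule is that of the smallest-last ordering of Matula and Beck~\cite{MatulaBeck}. Eppstein~\cite{Eppstein} formulates it for all monotone bottleneck subset problems, which ask for a nonempty set whose worst element is as good as possible. Finding a set of targets with the least worst-case return cost is such a problem. A limit game also charges for the way from the initial vertex to that set. Lemma~\ref{lem-lower} shows that a single deletion order nevertheless contains a best set for every initial vertex.

Finally, Khachiyan et al.~\cite{Khachiyan} extend Dijkstra's algorithm~\cite{Dijkstra} to shortest paths against an adversary, in a setting more general than that of Subsection~\ref{sec-reach}.

\section{Conclusion}

On a finite arena with nonnegative weights, a regular weighted limit game reduces to one reachability game per target. An optimal controller needs to remember only the initial vertex and the state of the automaton. This gives a short proof of the theorem of Murano, Rubin, and Zimmermann and determines the worst-case memory requirement up to a constant factor. Our algorithm solves its reachability games independently, although consecutive ones differ in a single target. We leave open how much time can be saved by sharing work between them.

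\begin{thebibliography}{9}

\bibitem{Blahoudek}
F.~Blahoudek, T.~Br\'azdil, P.~Novotn\'y, M.~Ornik, P.~Thangeda, and U.~Topcu.
Qualitative controller synthesis for consumption Markov decision processes.
In \emph{CAV 2020}. arXiv:2005.07227.

\bibitem{BCKN}
T.~Br\'azdil, K.~Chatterjee, A.~Ku\v{c}era, and P.~Novotn\'y.
Efficient controller synthesis for consumption games with multiple resource types.
In \emph{CAV 2012}. arXiv:1202.0796.

\bibitem{CF}
K.~Chatterjee and N.~Fijalkow.
Infinite-state games with finitary conditions.
In \emph{CSL 2013}. Section numbers refer to arXiv:1301.2661.

\bibitem{CHKS}
K.~Chatterjee, M.~Henzinger, S.~S.~Kale, and A.~Svozil.
Faster algorithms for bounded liveness in graphs and game graphs.
In \emph{ICALP 2021}, LIPIcs 198, article 124.

\bibitem{Dijkstra}
E.~W.~Dijkstra.
A note on two problems in connexion with graphs.
\emph{Numerische Mathematik} 1:269--271, 1959.

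\bibitem{Eppstein}
D.~Eppstein.
Decremental greedy polygons and polyhedra without sharp angles.
arXiv:2507.04538, 2025.

\bibitem{Khachiyan}
L.~Khachiyan, E.~Boros, K.~Borys, K.~Elbassioni, V.~Gurvich, G.~Rudolf, and J.~Zhao.
On short paths interdiction problems: Total and node-wise limited interdiction.
\emph{Theory of Computing Systems} 43(2):204--233, 2008.

\bibitem{MatulaBeck}
D.~W.~Matula and L.~L.~Beck.
Smallest-last ordering and clustering and graph coloring algorithms.
\emph{Journal of the ACM} 30(3):417--427, 1983.

\bibitem{MRZ}
A.~Murano, S.~Rubin, and M.~Zimmermann.
Optimal strategies in weighted limit games.
In \emph{GandALF 2020}. arXiv:2009.11638. Full version: arXiv:2008.11562.

\end{thebibliography}

\end{document}
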